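\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\cvar}{\mathrm{CVaR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Jaff}{J_{\mathrm{aff}}}
\newcommand{\fro}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\LARGE \bf Wasserstein Distributionally Robust CVaR Estimation and Control:\\ Near-Optimal Affine Policies and an Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential estimation and control of linear systems when performance is measured by the worst-case conditional value-at-risk (CVaR) of the total quadratic loss over a type-2 Wasserstein ball around a Gaussian distribution. Even at radius zero, dynamic programming for this problem is subject to the curse of dimensionality. We prove that the best affine policy is within a factor $9/4$ of the best measurable policy in estimation problems and in control problems with centered noise, and within a factor $13/4$ in general. These bounds hold for every dimension, horizon, covariance, risk level, and radius. When the information is causal and the nominal noise is white, we show that the factor tends to one, uniformly over all systems, as the risk level vanishes or the radius grows. In the same setting we give a polynomial-time approximation scheme over all measurable policies. It returns an affine policy plus a ReLU network whose nonlinear part has a size that depends only on the desired accuracy. At radius zero, whiteness is no restriction, so the scheme covers the CVaR versions of Kalman filtering and output-feedback LQG control.
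\end{abstract}

\section{Introduction}

Forecasts and control actions are often chosen one after another, and it is their accumulated loss that must be kept from becoming very large. The \emph{conditional value-at-risk} (CVaR) of the total loss is a natural criterion for this purpose. Because tails are hard to learn from data, it is also natural to evaluate it under the least favorable distribution in a Wasserstein ball. Al Taha and Bitar \cite{altaha} recently introduced this criterion for static estimation. They showed how to optimize it over affine estimators, and raised the question of nonlinear estimators such as neural networks.

In sequential problems, this question is substantial even for Gaussian noise. The mean of a quadratic loss is minimized by an affine policy, but its CVaR need not be, since the best action depends on the loss incurred so far. One would therefore like to know how much affine policies can lose, and whether the difference can be recovered without computation that is exponential in the size of the system. We answer both questions.

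\subsubsection*{Related Work}
For the expected loss and a Gaussian nominal distribution, affine policies are optimal in static team problems \cite{radner}. They remain optimal under Wasserstein ambiguity in static estimation \cite{shafiee,nguyen}, filtering \cite{kargin}, and control \cite{taskesen,nylof}. The model of Nyl\"of et al.\ \cite{nylof}, with a Gaussian center, is the risk-neutral case of our control problem. These robust results rest on a least favorable distribution that is Gaussian or elliptical. Under CVaR, the adversary conditions on a tail event, which destroys this structure.

The CVaR of a cumulative cost can be minimized by dynamic programming on an augmented state space \cite{bauerle}, but discretizing that space is expensive. For linear-quadratic problems with moment ambiguity, Chapman and Lessard \cite{chapman} develop a scalable upper bound, without an approximation ratio; see also \cite{vanparys,kishida}. The exponential criterion does admit optimal linear policies \cite{jacobson}, which are related to $H_\infty$ control \cite{glover}, and it bounds the CVaR from above \cite{ahmadi}. We are not aware of an earlier constant-factor guarantee or polynomial-time approximation scheme for the CVaR problem over all measurable policies, even at radius zero.

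Our bounds on affine policies are analogues of results on linear minimax estimation \cite{pinsker,donoho,juditsky}, and we borrow the truncation of Gaussian priors from \cite{pinsker}. Lemma~\ref{lem:vt} is a van Trees inequality with an auxiliary weight, in the manner of \cite{gill,young}. Lemma~\ref{lem:filter} adapts the analytic cutoffs of Hardy space theory, and is a quantitative relative of the density theorem of Erdos \cite{erdos}. Splitting a Gaussian quadratic form into a low-rank part and a spectrally small part is a device used in approximate counting \cite{de}.

\subsubsection*{Summary of Contributions}
We prove three results, each measured against all measurable policies. Affine policies are optimal up to a universal constant (Theorem~\ref{thm:const}). They become optimal, uniformly over systems, in the regime of high risk aversion or high ambiguity (Theorem~\ref{thm:limit}). Finally, the problem can be solved to any fixed relative accuracy in time polynomial in the dimension and the horizon, with an exponent that does not depend on the accuracy, the risk level, or the radius (Theorem~\ref{thm:ptas}). The last two results assume causal information and, when the radius is positive, white nominal noise.

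\subsubsection*{Organization}
Section~\ref{sec:form} states the problem. Section~\ref{sec:main} contains the results, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:conc} concludes. Proofs are deferred to the appendix.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\fro$ for the Frobenius norm, and $\Pi_Z$ for the orthogonal projector onto a subspace $Z$. Random variables are in boldface, and $\Var(\bm x):=\E\|\bm x-\E\bm x\|^2$. The standard normal density is $p$. Constants in $O(\cdot)$ are absolute.

\section{Problem Formulation}\label{sec:form}

All exogenous randomness is collected in a vector $\bm z\in\R^d$ with nominal distribution $P_0=\Ncal(0,\Sigma_0)$, where $\Sigma_0\succ0$. Its true distribution lies in the \emph{ambiguity set}
\begin{align*}
\Pcal:=\{P \mid W_2(P,P_0)\le r\},\qquad r\ge0,
\end{align*}
where $W_2(P,P_0)^2$ is the least value of $\E\|\bm z-\bm z_0\|^2$ over all couplings of $\bm z\sim P$ and $\bm z_0\sim P_0$.

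At stage $t=1,\dots,T$, the available information is $\bm y_t=C_t\bm z$, and the decision is $\psi_t(\bm y_t)$ for a Borel map $\psi_t$. We call $\psi(z):=(\psi_1(C_1z),\dots,\psi_T(C_Tz))$ a \emph{policy}. The set of all policies is $\Psi$, and the set of affine policies is $\Acal$. The loss is the squared norm of the \emph{residual}
\begin{align*}
f_\psi(z):=Az+a+B\psi(z),
\end{align*}
where $B$ has full column rank. A nonzero nominal mean can be absorbed into $a$. For a risk level $\alpha\in(0,1]$, define
\begin{align*}
\cvar^\alpha_P(\bm\ell)&:=\inf_{\tau\in\R}\Big\{\tau+\frac1\alpha\E_P[(\bm\ell-\tau)_+]\Big\},\\
J(\psi)&:=\sup_{P\in\Pcal}\cvar^\alpha_P\big(\|f_\psi(\bm z)\|^2\big).
\end{align*}
We are interested in the optimal values
\begin{align}\label{eq:problem}
J^\star:=\inf_{\psi\in\Psi}J(\psi),\qquad \Jaff:=\inf_{\psi\in\Acal}J(\psi).
\end{align}
Two parameters and their combination will recur:
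\begin{align*}
L:=\log(1/\alpha),\qquad R:=r/\sqrt\alpha,\qquad \beta:=R+\sqrt{2L}.
\end{align*}

With $B=-I$, problem \eqref{eq:problem} is the estimation of the signal $A\bm z+a$. This covers prediction, filtering, and smoothing, and $T=1$ gives the model of \cite{altaha} with a Gaussian center. Finite-horizon output-feedback control of a linear time-varying system, with a convex quadratic cost that is positive definite in the input, is also of this form. There, $\bm z$ stacks the initial state and the noise, and $\bm y_t$ stacks the purified outputs up to time $t$. Passing to purified outputs preserves both policy classes \cite{nylof}. If the $\bm y_t$ are held by different agents, \eqref{eq:problem} is a static team problem.

\section{Approximation Guarantees}\label{sec:main}

\subsection{Near-Optimality of Affine Policies}

Computing $\Jaff$ is a finite-dimensional convex problem, whose objective is given by \cite[Theorem 2]{altaha} when $r>0$. Our first result bounds what this restriction can cost.

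\begin{thm}[Universal Factor]\label{thm:const}
For every instance of \eqref{eq:problem},
\begin{align*}
\Jaff\le\tfrac{13}{4}\,J^\star .
\end{align*}
If $a$ lies in the range of $B$, then $\Jaff\le\frac94J^\star$.
\end{thm}

The second bound applies to every estimation problem and to every control problem with centered nominal noise and initial state. No assumption is made on the matrices $C_t$, so decentralized problems are included. For comparison, when $r=0$ and $a=0$, subadditivity of CVaR shows that the risk-neutral policy is within a factor $\cvar^\alpha(\chi_1^2)$ of optimal. That factor is about $8.4$ at $\alpha=0.01$ and diverges as $\alpha\downarrow0$.

The remaining results use the following assumption.

\begin{ass}\label{ass:causal}
The information is causal, meaning that the row space of $C_t$ is contained in that of $C_{t+1}$ for each $t<T$. Moreover, $\Sigma_0=I_d$.
\end{ass}

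The condition $\Sigma_0=I_d$ can be arranged by a change of variables if $r=0$, or if transport costs are measured in the Mahalanobis norm of $P_0$.

For an affine policy with residual $Kz+b$, let $M_\psi:=[b,K,K]^\top[b,K,K]$. Let $\mathcal{S}$ be the set of positive semidefinite matrices $\Omega$ of order $2d+1$ such that $\Omega_{11}=1$ and
\begin{align*}
\tr\Omega'-\log\det\Omega'\le d+1+2L,\qquad \tr\Omega''\le R^2,
\end{align*}
where $\Omega'$ is the leading block of order $d+1$ and $\Omega''$ is the trailing block of order $d$. Consider the convex program
\begin{align}\label{eq:relax}
\bar J:=\min_{\psi\in\Acal}\ \max_{\Omega\in\mathcal S}\ \tr(M_\psi\Omega).
\end{align}
For $r=0$, it minimizes the entropic value-at-risk \cite{ahmadi}.

\begin{thm}[Uniform Asymptotic Optimality]\label{thm:limit}
There is an absolute constant $C$ with the following property. If Assumption~\ref{ass:causal} holds, $\eps\in(0,1)$, and $\beta\ge\exp(C\eps^{-25})$, then every solution $\bar\psi$ of \eqref{eq:relax} satisfies
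\begin{align*}
J(\bar\psi)\le\bar J\le(1+\eps)J^\star .
\end{align*}
\end{thm}

For a fixed system, the limit $\beta\to\infty$ is an $H_\infty$ problem. The point of Theorem~\ref{thm:limit} is that the threshold does not depend on the system. It therefore also covers long horizons, where average and worst-case effects remain comparable.

\subsection{A Polynomial-Time Approximation Scheme}

Below the threshold of Theorem~\ref{thm:limit}, we compress the system into one of bounded dimension and bounded horizon, in such a way that nonlinear causal policies can be transferred in both directions. This gives our main result. We count operations on real numbers, treat standard matrix factorizations as polynomial-time operations, and let $n$ be the number of entries in $(A,a,B,C_1,\dots,C_T)$.

\begin{thm}[Approximation Scheme]\label{thm:ptas}
There are an absolute constant $C$, a computable function $\Lambda$, and a deterministic algorithm with the following property. Given $\eps\in(0,1)$ and an instance satisfying Assumption~\ref{ass:causal}, the algorithm uses at most $\Lambda(\eps)\,(n+\log(2+\beta))^{C}$ operations and returns a policy $\psi\in\Psi$ with
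\begin{align*}
J(\psi)\le(1+\eps)J^\star .
\end{align*}
The policy has the form $\psi(z)=\psi^{\mathrm{aff}}(z)+U\varphi(Oz)$. Here $\psi^{\mathrm{aff}}\in\Acal$, $U$ and $O$ are matrices, $\varphi:\R^k\to\R^k$ is continuous and piecewise affine with at most $\Lambda(\eps)$ pieces, and
\begin{align*}
k\le\min\big\{((2+\beta)/\eps)^{C},\ \exp(C\eps^{-25})\big\}.
\end{align*}
\end{thm}

Continuous piecewise affine maps are ReLU networks \cite{arora}. Thus all useful nonlinearity fits into a network whose size depends on $\eps$ alone, placed between two linear maps. The function $\Lambda$ obtained from our proof grows very quickly. The theorem shows that there is no curse of dimensionality at fixed accuracy, but it does not supply a practical algorithm.

\section{Examples}\label{sec:ex}

Two elementary estimation problems put these results in context. In both, $r=0$ and $\bm z$ is standard normal.

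\subsubsection*{The Conditional Mean Has No Constant Factor}
Let $d=T$, $y_t=(z_1,\dots,z_t)$, and let the signal at time $t$ be $\sum_{s>t}z_s/(s-t)$. The conditional mean is zero. Its error matrix has norm at least $\log T-1$, as the all-ones vector shows. The estimator $\sum_{s<t}z_s/(t-s)$ has an error matrix with entries $1/(s-t)$ for $s\ne t$, whose norm is at most $\pi$ by Hilbert's inequality. Since $\cvar^\alpha(\|K\bm z\|^2)\sim2L\|K\|^2$ as $\alpha\downarrow0$, the risk-neutral estimator can lose an arbitrarily large factor.

\subsubsection*{The Factor Cannot Be One}
Let $\alpha\in(0,1)$. First estimate $z_1+z_2$ with no information, and then estimate $z_2$ after seeing $z_1$. If an affine policy were optimal in $\Psi$, then by symmetry and convexity so would be a linear one, with loss $\ell=(z_1+z_2)^2+(z_2-kz_1)^2$. This loss has a continuous distribution. If $\tau$ is its $(1-\alpha)$-quantile, perturbing the second estimate by a bounded function of $z_1$ gives
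\begin{align*}
\E\big[(\bm z_2-k\bm z_1)1\{\bm\ell\ge\tau\}\mid\bm z_1\big]=0\quad\text{a.s.}
\end{align*}
For $k=-1$, the left side is positive when $z_1>0$. For $k\neq-1$, the bound $\ell\ge(1+k)^2z_1^2/2$ makes the indicator equal to one for large $z_1$, which forces $k=0$. But then, for small $z_1>0$, the set $\{z_2\mid\ell<\tau\}$ is an interval centered at $-z_1/2$, and the left side is again positive. Hence $J^\star<\Jaff$.

\section{Conclusion}\label{sec:conc}

For the worst-case CVaR of a quadratic loss around a Gaussian distribution, affine policies lose at most a universal constant factor. With causal information and white nominal noise, a network of bounded size recovers all but an arbitrarily small relative error, and it can be found in polynomial time. We do not know the best constant in Theorem~\ref{thm:const}, whether the dependence on $1/\eps$ in Theorem~\ref{thm:ptas} can be made polynomial, or whether whiteness can be dropped when $r>0$.

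\appendix

\subsection{Two General Lemmas}

Call a pair $(\bm w,\bm\delta)$ \emph{admissible} if the law of $\bm w$ is at most $P_0/\alpha$ and $\E\|\bm\delta\|^2\le R^2$. Let $\Qcal$ be the set of laws of $\bm w+\bm\delta$ for admissible pairs, and define the seminorm $\|f\|_\Qcal:=\sup_{Q\in\Qcal}(\E_Q\|f\|^2)^{1/2}$.

\begin{lem}\label{lem:dual}
For every policy, $J(\psi)=\|f_\psi\|_\Qcal^2$.
\end{lem}

\emph{Proof:} By the dual representation of CVaR, $J(\psi)$ is the supremum of $\E_Q\|f_\psi\|^2$ over laws $Q\le P/\alpha$ with $P\in\Pcal$. Reweighting an optimal coupling of $P_0$ and $P$ by $dQ/dP$ shows that $Q\in\Qcal$. Conversely, an admissible pair gives the member $P=P_0-\alpha\,\mathrm{law}(\bm w)+\alpha\,\mathrm{law}(\bm w+\bm\delta)$ of $\Pcal$. \hfill$\blacksquare$

Let $\Kcal$ be the affine space of matrices $A+BV$, where $V$ is a linear policy. For $\Xi\succeq0$, define
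\begin{align*}
\Phi(\Xi):=\min_{K\in\Kcal}\tr(K\Xi K^\top).
\end{align*}
The function $\Phi$ is monotone and positively homogeneous.

\begin{lem}\label{lem:vt}
Let $\bm\zeta$ have a density $q$ with finite second moments. Suppose that a locally Lipschitz probability density $\pi$ satisfies $\nabla\pi=-hq$ almost everywhere, where $\E[h(\bm\zeta)h(\bm\zeta)^\top]\preceq S^{-1}$ and $S\succ0$. Then, for every policy $\psi$, vector $z_0$, and matrix $Y$ such that $\bm f:=f_\psi(z_0+Y\bm\zeta)$ is square integrable,
\begin{align*}
\Var(\bm f)\ge\Phi(YSY^\top).
\end{align*}
\end{lem}

\emph{Proof:} Since $B$ is injective, each $\psi_t$ is square integrable. By approximation in $L^2$, we may assume that each $\psi_t$ is smooth and compactly supported. The Jacobian of $f_\psi$ then takes values in $\Kcal$. Let $K\in\Kcal$ be its average at $z_0+Y\zeta$ against $\pi(\zeta)$. Write $\bm h:=h(\bm\zeta)$. Integration by parts gives $\E\bm h=0$ and $\E[\bm f\bm h^\top]=KY$. It is justified because $f_\psi$ grows linearly and $(1+\|\zeta\|)\|\nabla\pi\|$ is integrable. Therefore
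\begin{align*}
0&\le\E\|\bm f-\E\bm f-KYS\bm h\|^2\\
&\le\Var(\bm f)-\tr(KYSY^\top K^\top). \qquad\blacksquare
\end{align*}

\subsection{Proof of Theorem \ref{thm:const}}

Change variables so that $P_0$ is standard normal. The transport constraint becomes $\E[\bm\delta^\top\Sigma_0\bm\delta]\le R^2$. Let $J_0$ be the minimum of $\|z\mapsto Kz\|_\Qcal^2$ over $K\in\Kcal$, and let $o$ be the distance from $a$ to the range of $B$. By the triangle inequality, $\Jaff\le(\sqrt{J_0}+o)^2$. We will show that
\begin{align}\label{eq:goal}
J^\star\ge\tfrac49J_0+o^2 .
\end{align}
This proves both claims, since $(\sqrt{J_0}+o)^2\le\frac{13}4(\frac49J_0+o^2)$. Under any centered law, every integrable residual has a mean of norm at least $o$. It thus suffices to find a centered law in $\Qcal$ under which every square integrable residual has variance at least $\frac49J_0$. We may assume that $J_0>0$.

\emph{Step 1 (The worst case for linear policies):}
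The second moment matrices of laws below $P_0/\alpha$ form a compact convex set, by weak-$*$ compactness of their densities. Any positive semidefinite completion of such a matrix is the second moment matrix of a pair $(\bm w,\bm\delta)$, in which $\bm\delta$ is a linear function of $\bm w$ plus independent Gaussian noise. So the second moment matrices of admissible pairs also form a compact convex set. The objective $\E\|K(\bm w+\bm\delta)\|^2$ is linear in this matrix and convex in $K$, and its maximum is at least $\|K\|_\fro^2$. By the minimax theorem, it has a saddle point $(K,(\bm w,\bm\delta))$, and $K\ne0$.

If $R>0$, there is a multiplier $\lambda\ge0$ such that the pair maximizes $\E[\|K(\bm w+\bm\delta)\|^2-\lambda\bm\delta^\top\Sigma_0\bm\delta]$ without the transport constraint. We must have $\lambda\Sigma_0\succ K^\top K$. Otherwise some $u$ satisfies $Ku\ne0$ and $\lambda u^\top\Sigma_0u\le\|Ku\|^2$, and large multiples of $\bm\delta=\langle Ku,K\bm w\rangle u$ make the objective unbounded. Maximizing pointwise over $\delta$ shows that $\bm\delta=\Theta\bm w$ for a matrix $\Theta$, and that $\bm w$ maximizes $\E[\bm w^\top M\bm w]$ for some $M\succeq K^\top K$. If $R=0$, the same holds with $\Theta=0$.

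Rotate coordinates and rescale $M$ so that
\begin{align*}
\ell(w):=w^\top Mw=\textstyle\sum_im_iw_i^2,\qquad 1=m_1\ge m_i\ge0.
\end{align*}
Since $\ell$ has a continuous distribution under $P_0$, the density of $\bm w$ is $p_{\rm out}:=p\,1\{\ell\ge\tau\}/\alpha$ for some $\tau$. Its covariance is a diagonal matrix $\Sigma=\mathrm{diag}(s_i)$. With $Y:=I+\Theta$, the saddle point property gives $J_0=\Phi(Y\Sigma Y^\top)$.

\emph{Step 2 (Bounds on the variances):}
Let $\bm g$ be standard normal, let $\bm\ell:=\ell(\bm g)$, and let $\bm e$ be an independent $\chi_2^2$ variable. Size-biasing a $\chi^2_1$ variable yields a $\chi_3^2$ variable, so for bounded measurable $\phi$,
\begin{align}\label{eq:bias}
\E[\bm g_i^2\phi(\bm\ell)]=\E[\phi(\bm\ell+m_i\bm e)].
\end{align}
Hence $s_i=\Pr(\bm\ell+m_i\bm e\ge\tau)/\alpha$, and $1\le s_i\le s_1$. We claim that also
\begin{align}\label{eq:54}
(1-m_i)s_i\le5/4.
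\end{align}
This is clear if $m_i\in\{0,1\}$. Otherwise, write $w_1=\sqrt\varrho\cos\theta$ and $\sqrt{m_i}w_i=\sqrt\varrho\sin\theta$. Condition on $\varrho$ and on the other coordinates, which together determine $\ell$. The angle then has density proportional to $e^{\kappa\cos^2\theta}$, where $\kappa:=\varrho(1-m_i)/(2m_i)$, and $(1-m_i)w_i^2=2\kappa\sin^2\theta$. So it suffices to show that $(\frac54-2\kappa\sin^2\theta)e^{\kappa\cos^2\theta}$ has a nonnegative average over the circle.

The average of $\cos^{2j}\theta$ is $a_j:=4^{-j}\binom{2j}{j}$, and $a_{j-1}-a_j=a_{j-1}/(2j)$. The average in question is therefore
\begin{align*}
\frac54+\sum_{j\ge1}a_{j-1}\frac{2j-5}{8j}\frac{\kappa^j}{j!}.
\end{align*}
Drop the terms with $j\ge6$, put $\kappa=4x$, and multiply by $48$. The result is $60-72x-12x^2+8x^3+15x^4+14x^5$. It is nonnegative for $x\ge0$, because the AM--GM inequality gives $12x^2\le8x^3+4$, $60x\le15x^4+45$, and $12x\le14x^5+11$. This proves \eqref{eq:54}.

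\emph{Step 3 (A worst case for all policies):}
We construct a centered density $q\le p/\alpha$, with covariance at most $\Sigma$, to which Lemma~\ref{lem:vt} applies with $S=\frac49\Sigma$. For $\bm\zeta\sim q$, the pair $(\bm\zeta,\Theta\bm\zeta)$ is then admissible, and every square integrable residual has variance at least $\frac49\Phi(Y\Sigma Y^\top)=\frac49J_0$, as required.

If $s_1\le9/4$, take $q=\pi=p$. Otherwise, note that $\alpha s_1=\E\min\{1,e^{(\bm\ell-\tau)/2}\}$. The following are therefore probability densities:
\begin{align*}
p_{\rm in}&:=\frac{p\,e^{(\ell-\tau)/2}1\{\ell<\tau\}}{\alpha(s_1-1)},\qquad q:=\frac49p_{\rm out}+\frac59p_{\rm in},\\
\pi&:=\frac{p\min\{1,e^{(\ell-\tau)/2}\}}{\alpha s_1}=\frac{p_{\rm out}+(s_1-1)p_{\rm in}}{s_1}.
\end{align*}
All are even in each coordinate, and $q\le p/\alpha$. We have $\partial_i\pi=-w_ik_i$, where
\begin{align*}
k_i:=\frac{p_{\rm out}+(1-m_i)(s_1-1)p_{\rm in}}{s_1}\le\frac{9}{4s_i}\,q
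\end{align*}
by $s_i\le s_1$ and \eqref{eq:54}. Integration by parts gives $\int w_i^2k_i=1$. With $h_i:=w_ik_i/q$, the matrix $\int hh^\top q$ is diagonal, and its entries are $\int w_i^2k_i^2/q\le9/(4s_i)$. So Lemma~\ref{lem:vt} applies with $S=\frac49\Sigma$.

\emph{Step 4 (The covariance of $q$):}
It remains to show that $\int w_i^2p_{\rm in}\le s_i$, or equivalently that $\int w_i^2\pi\le s_i$. Let $G_0$ and $G_1$ be the survival functions of $\bm\ell$ and $\bm\ell+\bm e$. The density of $\bm\ell+\bm e$ is
\begin{align*}
g_1(x)=\tfrac12\textstyle\int p(w)\,e^{(\ell(w)-x)/2}\,1\{\ell(w)\le x\}\,dw,
\end{align*}
and $G_1=G_0+2g_1$. Since $m_i\le1$, the integrand is log-concave in $(w,x)$. By Pr\'ekopa's theorem, $g_1$ is log-concave, so the hazard rate $g_1/G_1$ is nondecreasing. Hence $G_1/G_0$ is nondecreasing. By \eqref{eq:bias},
\begin{align*}
\int w_i^2\pi=\frac{\E\,G_1(\tau-m_i\bm e)}{G_1(\tau)}\le\frac{\E\,G_0(\tau-m_i\bm e)}{G_0(\tau)}=s_i .
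\end{align*}
This completes the proof of \eqref{eq:goal}. \hfill$\blacksquare$

\subsection{Tools for Causal Problems}

From now on, Assumption~\ref{ass:causal} is in force. Choose orthonormal coordinates $z=(z_1,\dots,z_{T+1})$, with possibly empty blocks, such that observing $y_t$ is equivalent to observing $z_{\le t}$. Write $B=[B_1,\dots,B_T]$. Split the residual space into orthogonal blocks $0,\dots,T$ such that blocks $t,\dots,T$ span the range of $[B_t,\dots,B_T]$ for each $t\ge1$.

Call a Borel map $v$ into the residual space \emph{causal} if $v_0=0$ and $v_t$ depends only on $z_{\le t}$. A matrix is causal if its $(t,s)$ block vanishes for $s>t$. In these coordinates $B$ is block triangular with invertible diagonal blocks, so $B\psi$ ranges over all causal maps. Absorbing the causal part of $Az+a$, we can write the residuals of all policies as
\begin{align}\label{eq:normal}
f(z)=Kz+c-v(z),\qquad v\text{ causal}.
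\end{align}
Here $c$ lies in block $0$, and $K$ is \emph{strictly anticausal}: $K_{ts}=0$ for $s\le t$. We write $D$ for block row $0$ of $K$. The set $\Kcal$ consists of the matrices $K-V$ with $V$ causal.

Arveson's distance formula \cite{arveson} states that
\begin{align*}
\gamma:=\min_{V\text{ causal}}\|K-V\|=\max_{0\le t\le T}\|K_{\le t,>t}\|.
\end{align*}
Let $K_\infty=K-V_\infty$ attain the minimum, and let $t^\star$ attain the maximum. There is a unit vector $\nu$ with $\nu_{\le t^\star}=0$ and $\|(K\nu)_{\le t^\star}\|=\gamma$. By causality, every residual satisfies
\begin{align}\label{eq:blind}
f_{\le t^\star}(z+s\nu)=f_{\le t^\star}(z)+s(K\nu)_{\le t^\star},\qquad s\in\R.
\end{align}

\begin{lem}\label{lem:filter}
Let $\Pi$ be an orthogonal projector of rank $k$ on $\R^d$, and let $\kappa>0$. Partition $\{1,\dots,T+1\}$ into intervals and group the coordinates accordingly. Let $Z$ be the direct sum of the projections of the range of $\Pi$ onto these groups. There is a matrix $F=\Pi_ZF\Pi_Z$, block lower triangular for this grouping, such that $\|F\|_\fro^2\le2\kappa^2k$, $\|F_{ii}\|\le\kappa\tr\Pi_{ii}$, and
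\begin{align*}
\|F\|,\ \|I-F\|\le1,\qquad\|\Pi(I-F)\|^2,\ \|(I-F)\Pi\|^2\le\frac1{2\kappa}.
\end{align*}
\end{lem}

\emph{Proof:} Let $G$ have blocks $2\kappa\Pi_{ij}$ for $i>j$, $\kappa\Pi_{ii}$ for $i=j$, and zero for $i<j$. Then $G+G^\top=2\kappa\Pi$, so $I+G$ is invertible. Set $F:=G(I+G)^{-1}$, so that $I-F=(I+G)^{-1}$. Expanding the squared norm of $x=(I+G)(I-F)x$ gives
\begin{align*}
\|x\|^2=\|(I-F)x\|^2+\|Fx\|^2+2\kappa\|\Pi(I-F)x\|^2 .
\end{align*}
The same identity holds for $F^\top$, which proves the displayed bounds. The rest follows from $F=G(I-F)=(I-F)G$, $G=\Pi_ZG\Pi_Z$, $\|G\|_\fro^2\le2\kappa^2k$, and $F_{ii}=G_{ii}(I+G_{ii})^{-1}$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:limit}}

Among laws with given first and second moments, the Gaussian has the least relative entropy to $P_0$. Hence $\mathcal S$ is the set of second moment matrices of $(1,\bm w,\bm\delta)$ such that $\bm w$ has relative entropy at most $L$ and $\E\|\bm\delta\|^2\le R^2$. Admissible pairs are of this kind, so $J(\bar\psi)\le\bar J$.

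It suffices to prove $J^\star\ge(1-O(\eps))\bar J$ when $\eps$ is below a small absolute constant and $\beta\ge\exp(\eps^{-25})$. We will use
\begin{align}\label{eq:crude}
\bar J\ge\|c\|^2,\qquad\bar J\ge2L\gamma^2 .
\end{align}
For the first bound, take $\bm w\sim P_0$. For the second, shift $P_0$ by $\pm\sqrt{2L}$ times a top right singular vector of the residual matrix.

\emph{Step 1 (A diagonal worst case):}
By the minimax theorem, there is a Gaussian pair with moments in $\mathcal S$ such that $\bar J=\Phi(\Xi)+\|D\mu+c\|^2$, where $\bm w+\bm\delta$ has covariance $\Xi$ and mean $\mu=\mu_w+\mu_\delta$. Let $x_i^2$ and $\sigma_i^2$ be the eigenvalues of $\Xi$ and of the covariance of $\bm w$, in decreasing order. Mirsky's inequality for singular values gives $\sum_i(x_i-\sigma_i)^2\le\Var(\bm\delta)$.

Raise every $x_i$ and $\sigma_i$ that is below one to one, and then replace $\sigma_i$ by $\min\{\sigma_i,x_i\}$. Finally, multiply $x_i-1$, $\sigma_i-1$, $\mu_w$, and $\mu_\delta$ by $1-\eps$. Let $X:=\mathrm{diag}(x_i)$ and $S:=\mathrm{diag}(\sigma_i)$ in an eigenbasis of $\Xi$, and let $\chi(x):=x-1-\log x$. The function $\chi(\sigma^2)$ is convex in $\sigma$, vanishes at one, and is at least $(\sigma-1)^2$. The new parameters therefore satisfy
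\begin{align}
\textstyle\sum_i\chi(\sigma_i^2)+\|\mu_w\|^2&\le2(1-\eps)L,\label{eq:b1}\\
\|X-S\|_\fro^2+\|\mu_\delta\|^2&\le(1-\eps)^2R^2,\label{eq:b2}\\
\|X-I\|_\fro^2+\|\mu\|^2&\le(1-\eps)^2\beta^2,\label{eq:b3}\\
\Phi(X^2)+\|D\mu+c\|^2&\ge(1-2\eps)^2\bar J.\label{eq:b4}
\end{align}
The last line uses $X^2\succeq(1-\eps)^2\Xi$ and \eqref{eq:crude}.

If $(1-\eps)\beta\le R$, then $\Ncal(\mu,X^2)\in\Qcal$ by \eqref{eq:b3}. Lemma~\ref{lem:vt} with $q=\pi=p$ and \eqref{eq:b4} then finish the proof. So assume the contrary, which implies $\beta^2\le2L/\eps^2$.

\emph{Step 2 (Filtering out the large directions):}
Put $x_{d+1}:=1$. By \eqref{eq:b3} and the growth of the harmonic series, some $k$ with $1\le k\le\lceil\exp(8\eps^{-24})\rceil$ satisfies $k(x_{k+1}-1)^2\le\eps^{22}L/4$. Since $L\ge\eps^2\beta^2/2\ge4k\eps^{-22}$, we get
\begin{align}\label{eq:gap}
k\,x_{k+1}^2\le\eps^{22}L.
\end{align}
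Let $\Pi$ project onto the first $k$ eigenvectors, and let $\Pi':=I-\Pi$. Apply Lemma~\ref{lem:filter} with $\kappa=\eps^{-10}$ and the partition into singletons, so that $F$ is causal. Set
\begin{align*}
E&:=I-F,& Y&:=EX(\Pi'+\eps^{-1}\Pi),\\
m_1^2&:=\textstyle\sum_{i\le k}\chi(\sigma_i^2),& m_2&:=\|(X-S)\Pi\|_\fro .
\end{align*}
With $m:=m_1+m_2$, we have $\|X\Pi\|_\fro\le m+\sqrt k$.

Let $K_1\in\Kcal$ attain $\phi^2:=\Phi(YY^\top)$. Since $F$ is causal, $K_2:=K_1E+K_\infty F$ lies in $\Kcal$. By \eqref{eq:crude} and \eqref{eq:gap},
\begin{align*}
\|K_2X\Pi'\|_\fro&\le\phi+\gamma x_{k+1}\|F\|_\fro\le\phi+\eps\bar J^{1/2},\\
\|K_2X\Pi\|_\fro&\le\eps\phi+\gamma\|X\Pi\|_\fro\le\eps\phi+\gamma m+\eps\bar J^{1/2}.
\end{align*}
The squares of the left sides sum to at least $\Phi(X^2)$. Together with \eqref{eq:b4}, this yields
\begin{align}\label{eq:split}
\phi^2+\gamma^2m^2+\|D\mu+c\|^2\ge(1-O(\eps))\bar J.
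\end{align}

\emph{Step 3 (An admissible pair):}
Let $\bm\zeta=(\bm\zeta_1,\bm\zeta_2)$ be standard normal in $\R^{2d}$, and define
\begin{align*}
\bm w_0&:=E(S\Pi'+\eps^{-1}X\Pi)\bm\zeta_1+(I-E\Pi'E^\top)^{1/2}\bm\zeta_2,\\
\bm\delta_0&:=E(X-S)\Pi'\bm\zeta_1 .
\end{align*}
The covariance of $\bm w_0+\bm\delta_0$ is at least $YY^\top$. The covariance of $\bm w_0$ is $I+H$, where
\begin{align*}
H=E(S^2-I)\Pi'E^\top+\eps^{-2}EX^2\Pi E^\top .
\end{align*}
The ordered eigenvalues of the first term are at most those of $(S^2-I)\Pi'$. The second term has trace at most $\eps^{-2}\|X\Pi\|_\fro^2/(2\kappa)=O(\eps^6L)$. As $\chi$ is increasing and $1$-Lipschitz on $[1,\infty)$,
\begin{align}
1+\|H\|&=O(\eps^6L),\nonumber\\
\tr\chi(I+H)&\le\textstyle\sum_{i>k}\chi(\sigma_i^2)+O(\eps^6L).\label{eq:H}
\end{align}
The inequality $x^2\le2(1+x)\chi(1+x)$ for $x\ge0$ then gives $\|H\|_\fro^2=O(\eps^6L^2)$.

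Let $\bm s$ be an independent two-valued variable with mean zero and variance one such that $\mu_s:=\mu_w+m_1s\nu$ satisfies
\begin{align*}
\|\mu_s\|^2=\|\mu_w\|^2+m_1^2
\end{align*}
for both of its values. If $m_1>0$, this equation in $s$ has two roots with product $-1$, and we take the centered law on them. If $m_1=0$, we take a random sign.

Let $\xi:=(I+H)^{-1/2}w_0$. At the point $\mu_s+w_0$, the log-likelihood ratio of $\Ncal(\mu_s,I+H)$ to $P_0$ equals
\begin{align*}
\tfrac12\big(\|\mu_s\|^2+\tr\chi(I+H)\big)+\tfrac12(\xi^\top H\xi-\tr H)+\mu_s^\top w_0 .
\end{align*}
By \eqref{eq:b1} and \eqref{eq:H}, this is at most $(1-\eps+O(\eps^6))L+\omega(\zeta)$, where
\begin{align*}
\omega(\zeta):=\tfrac12|\xi^\top H\xi-\tr H|+\textstyle\sum_s|\mu_s^\top w_0|
\end{align*}
and the sum is over the two values of $\bm s$. Both $\E\omega^2$ and $\E\|\nabla\omega\|^2$ are $O(\|H\|_\fro^2+L(1+\|H\|))=O(\eps^6L^2)$. The even function $\theta:=(1-2\omega/(\eps L))_+$ therefore satisfies
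\begin{align*}
\textstyle\int\theta^2p=1-O(\eps^2),\qquad\int\|\nabla\theta\|^2p=O(\eps^4).
\end{align*}

Now give $\bm\zeta$ the density $q:=\theta^2p/\int\theta^2p$, and set
\begin{align*}
\bm w:=\mu_{\bm s}+\bm w_0,\qquad\bm\delta:=\mu_\delta+m_2\bm s\nu+\bm\delta_0 .
\end{align*}
The cutoff $\theta$ is a function of $w_0$. Given $\bm s$, the log-density of $\bm w$ with respect to $P_0$ is thus at most $(1-\eps/2+O(\eps^6))L+1\le L$. By \eqref{eq:b2}, $\E\|\bm\delta\|^2\le(1-\eps)^2R^2/\int\theta^2p\le R^2$. The pair is admissible.

\emph{Step 4 (The lower bound):}
Let $\bm f:=f(\bm w+\bm\delta)$ be the residual of any policy with finite risk. Apply Lemma~\ref{lem:vt} conditionally on $\bm s$, with $\pi=q$ and $h=\zeta-2\nabla\theta/\theta$. The estimates on $\theta$ give $\int hh^\top q\preceq(1+O(\eps))I$, so
\begin{align*}
\Var(\bm f\mid\bm s)\ge(1-O(\eps))\phi^2 .
\end{align*}
By \eqref{eq:blind}, the blocks up to $t^\star$ of $\E[\bm f\mid\bm s]$ equal $m\bm s(K\nu)_{\le t^\star}$ plus a constant vector whose block $0$ is $D\mu+c$. Hence $\E\|\E[\bm f\mid\bm s]\|^2\ge\gamma^2m^2+\|D\mu+c\|^2$. Adding the two bounds and using \eqref{eq:split} completes the proof. \hfill$\blacksquare$

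\subsection{Proof of Theorem \ref{thm:ptas}}

It suffices to achieve the factor $1+O(\eps)$ for $\eps\le1/2$. Under $P_0$, the residual \eqref{eq:normal} has mean square $\|K\|_\fro^2+\|c\|^2+\E\|v\|^2$. If $K$ and $c$ vanish, then $v=0$ is optimal. Otherwise, rescale so that $\|K\|_\fro^2+\|c\|^2=1$.

Talagrand's inequality \cite{talagrand} states that $W_2(Q,P_0)^2$ is at most twice the relative entropy of $Q$ to $P_0$. Every law in $\Qcal$ is therefore within distance $\beta$ of $P_0$, and $1\le J^\star\le(1+\beta)^2$. Likewise, the square root of the objective in \eqref{eq:relax} is a norm of the coefficients of the residual, lying between their Frobenius norm and $1+\beta$ times that norm. Its value and a subgradient are obtained from a semidefinite program with a log-determinant constraint. The ellipsoid method thus solves \eqref{eq:relax} to relative accuracy $\eps$ within the stated time.

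If $\beta$ exceeds the threshold of Theorem~\ref{thm:limit}, we return this affine policy. From now on, $\beta$ is below the threshold. We call a quantity \emph{controlled} if it is bounded by a computable function of $\eps$.

\emph{Step 1 (Smoothing):}
We use $\Qcal$, with the same $\alpha$ and $R$, on every Euclidean space. For a linear contraction $O$ between such spaces, define the random map
\begin{align*}
\Tcal_Oz:=Oz+(I-OO^\top)^{1/2}\bm g,
\end{align*}
where $\bm g$ is an independent standard normal vector. It preserves standard normal laws, so it maps $\Qcal$ into $\Qcal$: replace $(\bm w,\bm\delta)$ by $(\Tcal_O\bm w,O\bm\delta)$. Also, $\Tcal_O\Tcal_{O'}=\Tcal_{OO'}$ in law.

Let $\rho:=1-\eps$, and let $\Qcal_\rho\subseteq\Qcal$ be the image of $\Qcal$ under $\Tcal_{\rho I}$. Each $\Tcal_O$ maps $\Qcal_\rho$ into $\Qcal_\rho$. For a causal $v\in L^2(P_0)$, the map $v^\rho(z):=\rho^{-1}\E\,v(\Tcal_{\rho I}z)$ is causal and defined everywhere. Its residual is $f^\rho(z)=\rho^{-1}(\E f(\Tcal_{\rho I}z)-\eps c)$. By Jensen's inequality,
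\begin{align}\label{eq:smooth}
\|f^\rho\|_\Qcal\le\rho^{-1}\big(\|f\|_{\Qcal_\rho}+\eps\big).
\end{align}

By joint convexity of relative entropy, each $Q\in\Qcal_\rho$ has relative entropy at most $\rho^2\beta^2/(2(1-\rho^2))\le\beta^2/(2\eps)$. We record two estimates, which also hold for the product of $Q$ with a standard normal law. First, for symmetric $M$,
\begin{align}\label{eq:quad}
|\E_Q[\bm z^\top M\bm z]-\tr M|\le(2\beta+\beta^2)\|M\|_\fro .
\end{align}
This follows by writing $\bm z$ as a standard normal vector plus an error of mean square at most $\beta^2$. Second, suppose that, under the standard normal law, each $\bm\xi_s$ is standard normal and independent of $(\bm h_{\le s},\bm\xi_{<s})$. Then
\begin{align}\label{eq:mart}
|\E_Q\langle\bm h,\bm\xi\rangle|\le\beta\eps^{-1/2}(\E_Q\|\bm h\|^2)^{1/2}.
\end{align}
Indeed, $\exp(\lambda\langle\bm h,\bm\xi\rangle-\lambda^2\|\bm h\|^2/2)$ has mean one under the standard normal law. By the Donsker--Varadhan inequality, the $Q$-mean of the exponent is at most $\beta^2/(2\eps)$, and we optimize over $\lambda\in\R$.

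\emph{Step 2 (The compressed system):}
Set $\eta:=\eps^3/(1+\beta)^4$. Let $\Pi$ project onto the right singular vectors of $K$ with singular values above $\eta$. Its rank is at most $\eta^{-2}$. Greedily partition $\{1,\dots,T+1\}$ into $O(\eta^{-5})$ intervals $I_j$, each of which is a singleton or satisfies $\tr\Pi_{jj}\le\eta^3$. Take $F$ and $Z$ from Lemma~\ref{lem:filter} with $\kappa=\eta^{-2}$.

Form $O$ from $F$ by deleting the diagonal blocks of the intervals that are not singletons and dividing by $1+\eta$. The deleted blocks have norm at most $\eta$, so $\|O\|\le1$ and $\|O-F\|\le2\eta$. Moreover, $O=\Pi_ZO\Pi_Z$, and
\begin{align}\label{eq:delay}
(Oz)_{I_j}\text{ depends only on }z_{\le\min I_j}.
\end{align}
Define $\hat K:=KO^\top$ and $\sigma^2:=\|K\|_\fro^2-\|\hat K\|_\fro^2\ge0$. Since $\|K(I-\Pi)\|\le\eta$ and $\|\Pi(I-F^\top)\|\le\eta$,
\begin{align}
\|K-\hat K\|&\le4\eta,\nonumber\\
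\|K^\top K-\hat K^\top\hat K\|_\fro,\ \|KK^\top-\hat K\hat K^\top\|_\fro&\le8\eta.\label{eq:close}
\end{align}
Group the residual blocks by the same intervals, keeping block $0$ separate. By \eqref{eq:delay} and strict anticausality of $K$, the matrix $\hat K$ is strictly anticausal for the grouped blocks. Let $W$ be the direct sum of the projections of $\mathrm{range}(\hat K)+\mathrm{span}(c)$ onto the residual groups.

The \emph{compressed system} has residuals $\hat Kx+c-\hat v(x)$, where $\hat v:Z\to W$ is causal for the grouped blocks. It is again of the form \eqref{eq:normal}, with $\dim Z=O(\eta^{-7})$ and $\dim W=O(\eta^{-12})$.

\emph{Step 3 (Transfer to the compressed system):}
Take a causal $v$ whose residual satisfies $\|f\|_\Qcal^2\le(1+\eps)J^\star$. Then $\|v\|_\Qcal=O(1+\beta)$. We have
\begin{align*}
&\|f(z)\|^2-\|\hat Kz+c-v(z)\|^2\\
&\qquad=z^\top(K^\top K-\hat K^\top\hat K)z+2\langle h(z),z\rangle,
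\end{align*}
where $h:=(K-\hat K)^\top(c-v)$. As $K-\hat K$ is strictly anticausal, $h_s$ depends only on $z_{<s}$. By \eqref{eq:quad}, \eqref{eq:mart}, and \eqref{eq:close}, the right side has mean $\sigma^2+O(\eps)$ under every $Q\in\Qcal_\rho$.

Let $\hat v_1(x):=\Pi_W\E\,v(x+\Pi_{Z^\perp}\bm g)$ for $x\in Z$. It is defined almost everywhere, which suffices because the laws in $\Qcal_\rho$ have densities, and it is causal for the grouped blocks. Adding $\Pi_{Z^\perp}\bm g$ is the random map associated with the inclusion of $Z$ in $\R^d$. By Jensen's inequality and \eqref{eq:smooth}, the residual $\hat f_2$ of $\hat v_2:=\hat v_1^\rho$ satisfies
\begin{align}\label{eq:down}
\|\hat f_2\|_\Qcal^2+\sigma^2\le(1+O(\eps))J^\star .
\end{align}

\emph{Step 4 (Behavior at infinity):}
The adversary can move a small mass arbitrarily far, so we cannot simply truncate $\hat v_2$. From here on, $\gamma$, $\nu$, and $V_\infty$ refer to the compressed system. Note that $\gamma\le1$ and $\|V_\infty\|\le2$. Every admissible pair satisfies
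\begin{align}\label{eq:spare}
\E\|\hat f_2(\bm w+\bm\delta)\|^2+\gamma^2(R^2-\E\|\bm\delta\|^2)\le\|\hat f_2\|_\Qcal^2 .
\end{align}
To see this, replace $\bm\delta$ by $\pm s\nu$ on an independent event of probability $\lambda$, with a random sign and $\lambda s^2=R^2-\E\|\bm\delta\|^2$. Then use \eqref{eq:blind} and let $\lambda\downarrow0$.

For $b\ge1$, define a causal map $v^{(b)}$ as follows. Its block $j$ agrees with that of $\hat v_2(x)$ if $\|x_{\le j}\|\le b$ and $\|\hat v_2(x)_{\le j}\|\le b$, and with that of $V_\infty x$ otherwise. Then $\|v^{(b)}(x)-V_\infty x\|\le3b$ for all $x$.

Fix an admissible pair, and put $\bm x:=\bm w+\bm\delta$ and $\bm m:=\max\{\|\bm x\|,\|\hat v_2(\bm x)\|\}$. On $\{\bm m\le b\}$, the residual $f^{(b)}(\bm x)$ equals $\hat f_2(\bm x)$. Elsewhere, its norm is at most $\gamma\|\bm\delta\|+\|\bm w\|+4b$. Applying \eqref{eq:spare} to the pair $(\bm w,\bm\delta1\{\bm m\le b\})$ and using the triangle inequality gives
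\begin{align*}
&(\E\|f^{(b)}(\bm x)\|^2)^{1/2}\\
&\qquad\le\|\hat f_2\|_\Qcal+\big(\E[(\|\bm w\|+4b)^21\{\bm m>b\}]\big)^{1/2}.
\end{align*}
Let $b\ge b_0:=(1+\dim Z)/(\eps\sqrt\alpha)$. Since $\|w\|^2\le b^2+\|w\|^4/b^2$ and $\E\|\bm w\|^4\le3(\dim Z)^2/\alpha$, the last expectation is at most $34b^2\Pr(\bm m>b)+6\eps^2$.

For $b_i:=2^ib_0$, we have $\sum_ib_i^21\{\bm m>b_i\}\le\frac43\bm m^2$. Moreover, $\E\bm m^2=O(\dim Z+(1+\beta)^2)$. Let $\hat v_3$ be the average of $v^{(b_i)}$ over $i=1,\dots,\lceil(\dim Z+(1+\beta)^2)/\eps^2\rceil$. Its residual satisfies $\|\hat f_3\|_\Qcal\le\|\hat f_2\|_\Qcal+O(\eps)$, so \eqref{eq:down} also holds for $\hat f_3$. We can write $\hat v_3(x)=V_\infty x+\varphi_3(x)$, where $\sup\|\varphi_3\|$ is controlled and block $j$ of $\varphi_3$ vanishes when $\|x_{\le j}\|$ exceeds a controlled radius.

\emph{Step 5 (Transfer back):}
View $O$ as a map from $\R^d$ to $Z$. By \eqref{eq:delay}, $v_4(z):=\E\,\hat v_3(\Tcal_Oz)$ is causal for the original system. With $\bm x:=\Tcal_O\bm z$, we have
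\begin{align*}
K\bm z+c-\hat v_3(\bm x)=\hat f_3(\bm x)+\bm e,\qquad\bm e:=K(\bm z-O^\top\bm x).
\end{align*}
The vector $\bm e$ is linear in $(\bm z,\bm g)$. Under the standard normal law, it is independent of $\bm x$ and has covariance $M:=KK^\top-\hat K\hat K^\top$, with $\tr M=\sigma^2$ and $\|M\|_\fro\le8\eta$.

Now let $\bm z\sim Q\in\Qcal_\rho$, so that the law of $\bm x$ is in $\Qcal$. By \eqref{eq:quad}, $\E\|\bm e\|^2\le\sigma^2+O(\eps)$. Write $\bm e=M^{1/2}\bm\xi$ with $\bm\xi$ in the range of $M$, and apply \eqref{eq:mart} with $\bm h=M^{1/2}\hat f_3(\bm x)$. This gives
\begin{align*}
|\E\langle\hat f_3(\bm x),\bm e\rangle|\le\beta\sqrt{8\eta/\eps}\,\|\hat f_3\|_\Qcal=O(\eps).
\end{align*}
By Jensen's inequality, the residual of $v_4$ satisfies $\|f_4\|_{\Qcal_\rho}^2\le(1+O(\eps))J^\star$. By \eqref{eq:smooth}, $v_4^\rho$ has risk at most $(1+O(\eps))J^\star$. Explicitly,
\begin{align*}
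v_4^\rho(z)&=V_\infty Oz+\varphi_4(Oz),\\
\varphi_4(x)&:=\rho^{-1}\E\,\varphi_3\big(\rho x+(I-\rho^2OO^\top)^{1/2}\bm g\big).
\end{align*}

\emph{Step 6 (A finite search):}
The smoothing covariance lies between $\eps I$ and $I$. Hence block $j$ of $\varphi_4$ is a function of $x_{\le j}$ with controlled supremum and Lipschitz constant, and it tends to zero at infinity at a computable rate. We can therefore approximate $\varphi_4$ uniformly within $\eps$, block by block, by linearly interpolating rounded values on a triangulated grid of controlled size and extending by zero. We also round $V_\infty$ within $\eps/(1+\beta)$ in Frobenius norm. In orthonormal bases adapted to the groups, both operations preserve causality, and they change the seminorm of the residual by $O(\eps)$.

We have obtained an explicit list of causal, continuous, piecewise affine maps $\varphi:Z\to W$ such that one of the policies $v(z)=\varphi(Oz)$ has risk at most $(1+O(\eps))J^\star$. The length of the list, the numbers of pieces, and the Lipschitz constants are controlled.

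It remains to compare the candidates. Let $Z':=Z+K^\top W$, which has controlled dimension, and let $K':=K\Pi_{Z'}$. Since $c$ and $\varphi$ take values in $W$, the loss of a candidate is
\begin{align*}
\|K'z+c-\varphi(Oz)\|^2+z^\top(K^\top K-K'^\top K')z .
\end{align*}
The space $Z'$ contains the range of $\Pi$, so $\|K-K'\|\le\eta$. By \eqref{eq:quad}, whose proof applies to all of $\Qcal$, the mean of the second term is a fixed constant up to $O(\eps)$. The first term depends only on $\Pi_{Z'}z$, and $\Qcal$ projects onto the corresponding set of laws on $Z'$. So we only need the worst-case CVaR of the first term on $Z'$, up to an error of $\eps$.

Replace the normal law on $Z'$ by a finitely supported law within Wasserstein distance $\iota$. Reweighting a coupling as in Lemma~\ref{lem:dual} shows that the seminorm of a Lipschitz residual changes by at most $\iota/\sqrt\alpha$ times its Lipschitz constant. A controlled number of atoms $z^i$, with weights $p_i$, is thus enough. If $r=0$, we evaluate the resulting CVaR directly. If $r>0$, then by \cite[Theorem 5.22]{kuhn}, as stated in \cite[Theorem 1]{altaha}, the worst-case CVaR of a continuous loss $\ell$ of quadratic growth is the infimum over $\tau\in\R$ and $\lambda\ge0$ of
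\begin{align*}
\tau+\frac1\alpha\Big(\lambda r^2+\sum_ip_i\sup_{z}\big\{(\ell(z)-\tau)_+-\lambda\|z-z^i\|^2\big\}\Big).
\end{align*}
Our losses are piecewise quadratic, so this value is defined by a first-order formula over the reals of controlled size. Quantifier elimination and bisection evaluate it to accuracy $\eps$ in a controlled number of operations.

We return the best candidate. The normal form, $\Pi$, $O$, and bases of $Z$, $W$, and $Z'$ are found by linear algebra in polynomial time. Undoing the normal form gives a policy of the stated form with $k=O(\eta^{-12})$. Both bounds on $k$ follow, because $\beta$ is below the threshold of Theorem~\ref{thm:limit}. \hfill$\blacksquare$

\end{document}
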